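# Transitivity, Not Width: The Cost of Efficiently Learning Permutation Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a random permutation automaton with $K$ states and $K$ symbols requires covering its transition table, which takes $\Theta(K^2\log K)$ passive transitions. Structured automata can be cheaper, and a low-dimensional linear tracker has been proposed as the reason. We ask which automata a polynomial-time learner can recover below coverage without knowing their transition group. First, we prove a gap theorem. One learner recovers every primitive automaton whose group is neither $A_K$ nor $S_K$ from $\tilde O(K^{7/4})$ transitions. Recovery is exact on all but an arbitrarily small fraction of the symbols. If the alphabet generates the group robustly, recovery is exact on all symbols and the exponent is $3/2$, $5/3$ or $7/4$ according to the group's degree of transitivity. Second, these exponents are optimal, the first for all learners and the other two for low-degree tests. Third, a tracker of width $H$ lets the same learner recover a robust automaton from $O(K(\sqrt K+H)\log K)$ transitions, but small width is not necessary. Finally, width does constrain gradient descent with weight decay. On some automata that we learn from $\tilde O(K^{5/3})$ transitions, no stationary point of a linear recurrence of any size tracks exactly with fewer than $K(K-2)$.

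**Keywords:** sample complexity, state tracking, permutation groups, low-degree polynomials, gradient descent

## 1. Introduction

A selective state-space model can represent any finite automaton, so the cost of state tracking lies in learning the automaton. Anonymous (2026) studies this cost for two families: multiplication tables of groups, and independent random permutations. That paper proves that a learner with no structural assumption needs $\Theta(K^2\log K)$ transitions. It reports that gradient-trained recurrences scale better than this on groups and fail on random automata. Its explanation is width: its group automata have low-dimensional linear trackers, while a random automaton needs dimension $K-1$.

These two families are the extremes. The symbols of a permutation automaton can generate any permutation group, and the learner is not told which one. Three questions follow. Which groups can an efficient learner exploit? How many transitions does it need? Is width the property that decides?

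We answer these questions for primitive automata, those with no nontrivial quotient. The governing quantity is the degree of transitivity $t$, the largest number of distinct states that words can send to arbitrary distinct targets. The group first constrains the data on tuples of $t+1$ states. If a fraction $p$ of the table is observed, a given tuple is seen to move under about $Kp^{t+1}$ symbols. Once this number is somewhat above one, the observed moves reveal the orbits on tuples, and the orbits determine the missing entries. For large $K$ only the alternating and symmetric groups have $t>3$, so only three exponents arise.

**Contributions.**

- **A gap theorem (Section 3).** Every primitive group other than $A_K$ and $S_K$ gives a polynomial saving over coverage, in polynomial time. For robust alphabets, $O(K^{2-1/(t+1)}\log K)$ transitions suffice for exact recovery.
- **A width theorem (Section 4).** Width $K^{1-c}$ always gives a polynomial saving, with no assumption of primitivity. The converse fails, since automata with $t=2$ or $t=3$ have the same width as random ones.
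- **Matching lower bounds (Sections 4 and 5).** The rate for $t=1$ is information-theoretically optimal. Below each of the three exponents, low-degree polynomials cannot distinguish suitable structured automata from random ones.
- **A lower bound for gradient descent (Section 6).** With weight decay, a converged linear recurrence needs about $K$ times the width of a primitive target in order to track it exactly. It can therefore be polynomially less data-efficient than our learner.

The upper bounds are unconditional. The exponents $5/3$ and $7/4$ are proved optimal only for a restricted class of tests. The gradient-descent bound concerns stationary points and does not cover early stopping.

## 2. Setup

**The learning problem.** The state set $Q$ and the alphabet $\Sigma$ both have size $K$. Each symbol $g$ permutes $Q$. We write $sg=\delta(s,g)$ and let symbols act on tuples coordinatewise. The *transition group* $\Gamma$ is generated by these permutations.

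The group is *primitive* if it preserves no partition of $Q$ other than the two trivial ones. It is *$t$-transitive* if it has one orbit on $t$-tuples of distinct states. Its *degree of transitivity* is the largest such $t$. The groups $A_K$ and $S_K$ are called *giants*.

A *group automaton* has $Q=\Sigma$ equal to a group and $\delta$ equal to its multiplication. A *random $\Gamma$-automaton* draws its $K$ permutations independently and uniformly from $\Gamma$, then renames the states by one hidden uniform permutation. The case $\Gamma=S_K$ is the random automaton.

**The model.** A linear recurrence updates $h_i=M(x_i)h_{i-1}$ and predicts $\arg\max(Wh_i+b)$. It *tracks exactly* if the current state is the unique maximizer after every nonempty word.

The *width* $H(\Gamma)$ is the least $H$ for which there are distinct vectors $h(s)\in\mathbb R^H$ and matrices with $M(g)h(s)=h(sg)$. Let $d(\Gamma)$ be the least dimension of a nonzero $\Gamma$-invariant subspace of the sum-zero vectors in $\mathbb R^Q$. The equivariant map $e_s\mapsto h(s)$ is nonzero on the sum-zero vectors, so $H(\Gamma)\ge d(\Gamma)$. Equality holds for primitive groups, because projecting the $e_s$ onto such a subspace gives a nonconstant map whose fibers form an invariant partition. For a 2-transitive group the sum-zero space is irreducible, and both numbers equal $K-1$.

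**Data.** The learner sees independent uniform cells $(s,g)$ with their labels $sg$. The number of draws is Poisson with mean $m$. Each cell is thus revealed independently with probability $p=1-\exp(-m/K^2)$. Appendix A relates this model to training sequences.

**Robustness.** An alphabet is *$r$-robust* if deleting fewer than $r$ symbols never changes the group it generates. It is *robust* if it is $K/4$-robust. Group automata are robust, and so is a typical random $\Gamma$-automaton when $\log_2|\Gamma|\le K/100$ (Appendix A).

**Standing assumptions.**

(A1) Every state is reachable from the start state $s_0$, so $\Gamma$ is transitive.

(A2) Labels are noiseless and sampling is passive.

(A3) Our learner is given only $K$ and the data.

Logarithms are natural unless marked, $C$ denotes a sufficiently large absolute constant, and $\tilde O$ hides powers of $\log K$.

## 3. Primitive automata other than the giants are learnable from $\tilde O(K^{7/4})$ transitions

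**The learner.** Let $S_g$ be the set of states $s$ for which $(s,g)$ is revealed. For each level $k=2,3,4$:

1. Form a graph on $Q^k$ by joining $u$ to $ug$ for every $g$ and every $u\in S_g^k$.
2. Call $z$ a *candidate* for $(s,g)$ if, for every $u\in S_g^{k-1}$, the tuples $(u,s)$ and $(ug,z)$ lie in the same component.

For each cell, output the candidate at the first level that has exactly one. If there is no such level, output any state. This takes $O(K^6)$ operations.

**Theorem 1 (Gap theorem)** *Let $K\ge25$, and let $\Gamma$ be primitive and not a giant, with degree of transitivity $t$. Each of the following holds with probability at least $1-2/K$.*

*(a) If the alphabet is robust and $m\ge CK^{2-1/(t+1)}\log K$, the learner outputs $\delta$ exactly. Here $t\in\{1,2,3\}$.*

*(b) For any alphabet and any $\varepsilon\in(0,1)$, if $m\ge C\varepsilon^{-1/2}K^{7/4}\log^2K$, the learner outputs $\delta(\cdot,g)$ exactly for all but at most $\varepsilon K$ symbols.*

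Proof sketch (full proof in Appendix B). Take $k=t+1$. A component that is not a whole orbit has a proper stabilizer, so many symbols move it. The components therefore merge into orbits in logarithmically many rounds of data. It remains to show that orbits identify missing labels. For $t=1$ this follows from a theorem of Babai (1981), and for $t\ge2$ from a double count. For (b), we first pass to a robust subset of the alphabet. ■

An exactly recovered table gives a selective state-space model of width $K$ that is correct at every length (Anonymous, 2026, Corollary 7). Table 1 collects the rates.

Table 1: Transitions for exact recovery of robust primitive automata. Each upper bound holds for its whole class. The width and the lower bound refer to the example.

| class | upper bound | example | width | exponent is optimal for |
|---|---|---|---|---|
| $t=1$ | $K^{3/2}\log K$ | $S_n\wr S_2$ on an $n\times n$ grid | $2\sqrt K-2$ | all learners |
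| $t=2$ | $K^{5/3}\log K$ | $\mathrm{GL}_n(2)$ on $\mathbb F_2^n\setminus\{0\}$ | $K-1$ | low-degree tests |
| $t=3$ | $K^{7/4}\log K$ | $\mathrm{AGL}_n(2)$ on $\mathbb F_2^n$ | $K-1$ | low-degree tests |
| giant | $K^2\log K$ | $S_K$ | $K-1$ | all learners (Anonymous, 2026) |

## 4. Small width is sufficient

The same learner exploits a narrow tracker without constructing one.

**Theorem 2 (Width theorem)** *Let $\Gamma$ have width at most $H\le K$. Each of the following holds with probability at least $1-2/K$.*

*(a) If the alphabet is robust and $m\ge CK(\sqrt K+H)\log K$, the learner outputs $\delta$ exactly.*

*(b) For any alphabet and any $\varepsilon\in(0,1)$, if $m\ge C\varepsilon^{-1/2}K^{3/2}H^{1/2}\log^{3/2}K$, the learner outputs $\delta(\cdot,g)$ exactly for all but at most $\varepsilon K$ symbols.*

Proof sketch (full proof in Appendix B). An invariant inner product between hidden vectors depends only on the orbit of the pair of states. Any two states have different inner products with at least $K/H$ states, so level 2 suffices. ■

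**Proposition 3 (Lower bounds for all learners)** *In each case below, any learner recovers a random $\Gamma$-automaton with probability $o(1)$, even if it knows $\Gamma$ and the renaming.*

*(a) $K=n^2$, $\Gamma=S_n\wr S_2$ acts on the grid, and $m\le\frac14K^{3/2}\log K$. This group is primitive with $t=1$.*

*(b) $K=n\kappa$ with $n\ge2$, $\Gamma=\mathbb Z_n\wr\mathbb Z_\kappa$ acts on $\kappa$ blocks of size $n$, and $m\le\frac12K\kappa\log K$. This group has width at most $2\kappa$.*

The proof is in Appendix C. These automata are robust with high probability, in (b) provided $n\ge2000$. So Theorem 1(a) is tight up to a constant for $t=1$, and the term $KH\log K$ in Theorem 2(a) is needed.

## 5. The exponents are optimal for low-degree tests

A learner that works polynomially below coverage yields a test for structure. Withhold a few revealed transitions and check its predictions, which on a random automaton are almost always wrong. We bound the power of such tests in the low-degree model (Hopkins, 2018).

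Let $Y_{s,g,s'}$ indicate that $(s,g)$ is revealed with label $s'$. A polynomial in $Y$ has *degree $(j,D)$* if each monomial has at most $D$ variables, and at most $j$ with any one symbol. The subscripts $\Gamma$ and $0$ refer to the random $\Gamma$-automaton and the random automaton.

**Theorem 4 (Low-degree lower bound)** *Let $\Gamma$ be $t$-transitive, with at most $B^i$ orbits on $i$-tuples of distinct states for every $i\le j$, where $B\ge1$. Let $1\le D\le K/4$ and suppose*
$$\theta:=\frac{CBD^5\,m}{K^{2-1/(t+1)}}\le\frac12 .$$
*Then every polynomial $F$ of degree $(j,D)$ satisfies*
$$|\mathbb E_\Gamma F-\mathbb E_0F|\le\sqrt{2\theta}\,\Big(\sqrt{\operatorname{Var}_\Gamma F}+\sqrt{\operatorname{Var}_0F}\Big).$$

Proof sketch (full proof in Appendix D). A symbol observed at most $t$ times looks exactly like a random permutation. A state that appears only once can be averaged out, at a controlled cost from collisions. What remains are sets of transitions that use each of their states at least twice and each of their symbols more than $t$ times. Such sets are rare below the threshold. They can dominate the likelihood ratio, so we charge them to the variance under $\Gamma$ and charge everything else to the variance under the random automaton. ■

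A polynomial *weakly separates* two laws if its means differ by at least a constant times the sum of its standard deviations (Bandeira et al., 2022).

**Corollary 5 (Three computational thresholds)** *Fix $\varepsilon\in(0,1)$.*

*(a) For $t=1,2,3$ respectively, let $\Gamma$ be $\mathrm{Sp}_n(2)$ on nonzero vectors, $\mathrm{GL}_n(2)$ on nonzero vectors, or $\mathrm{AGL}_n(2)$ on $\mathbb F_2^n$. If $m\le K^{2-1/(t+1)-\varepsilon}$, no polynomial of degree $(\frac\varepsilon8\log_2K,\;K^{\varepsilon/10})$ weakly separates the two laws.*

*(b) Fix $k\ge2$ and let $\Gamma$ be $S_n$ acting on $k$-subsets, which has width at most $n=O(K^{1/k})$. If $m\le K^{3/2-\varepsilon}$, no polynomial of total degree $K^{\varepsilon/(2k+10)}$ weakly separates the two laws.*

The groups in (a) are primitive with degree of transitivity $t$, so these thresholds match Theorem 1. They are not information-theoretic. There are at most $K!\,|\Gamma|^K=\exp(O(K\log^2K))$ possible targets, so exhaustive search reaches error $0.01$ from $O(K\log^2K)$ transitions. Part (b) accounts for the term $K^{3/2}$ in Theorem 2.

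## 6. Separation from gradient-trained linear recurrences

Train a linear recurrence of any size on sequences with $m$ symbols in total, with the entries of each $M(g)$ as free parameters. The objective is any continuously differentiable loss of the hidden states and the readout, plus $\lambda\sum_g\|M(g)\|_F^2$ with $\lambda>0$. If gradient descent with a fixed step size converges, its limit is a stationary point.

**Theorem 6 (Gradient descent pays for width)** *If a stationary point of this objective tracks exactly, then $m\ge K(d(\Gamma)-1)$.*

Proof sketch (full proof in Appendix E). At a stationary point, the rank of $M(g)$ is at most the number of occurrences of $g$. We show that every transition matrix of an exact tracker has rank at least $d(\Gamma)-1$. The hidden vector of a trained model need not be a function of the automaton state, so we extract a representation of $\Gamma$ from invariant cones. ■

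**Corollary 7 (Separation)** *With probability $1-o(1)$, a random $\mathrm{GL}_n(2)$-automaton is recovered in polynomial time from $O(K^{5/3}\log K)$ transitions, while every exactly tracking stationary point requires at least $K(K-2)$.*

Theorem 6 also applies to group automata. For a prime $q\ge5$, nontrivial representations of $\mathrm{PSL}_2(q)$ have dimension at least $(q-1)/2$. The bound for its multiplication table is therefore $\Omega(K^{4/3})$, although $O(K\log K)$ transitions determine the table among groups (Balister et al., 2026). For converged training with weight decay, this is a superlinear lower bound of the kind requested by Anonymous (2026, Section 8).

## 7. Related work

**Learning algebraic structure.** Balister et al. (2026) show that about $\frac13K\log K$ random entries determine a group table, and they make no claim about running time. Huh (2026) asks for recovery guarantees for a differentiable method. Mohamadi et al. (2024) separate kernel methods from bounded-norm networks on modular addition, and He et al. (2026) analyze gradient flow on complete group tables. All of these concern a group acting on itself. Li (2026) studies learning one group element from its action. We know of no earlier polynomial-time guarantee below coverage for an unknown primitive action, or for automata of a given width.

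**Automata and recurrences.** Merrill et al. (2024) and Shakerinava et al. (2026) bound what state-space models can represent. Giapitzakis et al. (2025) prove statistical-query lower bounds for semiautomata. The width bound of Anonymous (2026, Theorem 6) is proved for hidden vectors that are functions of the state. Appendix E removes that assumption at the cost of one dimension. The rank constraint caused by weight decay is a known observation (Galanti et al., 2022).

**Permutation groups.** Describing a group by its orbits on tuples goes back to Wielandt (1969). Identifying states by their relations to a random subset is the method of Babai (1981), whose bound we use directly. Our merging step is the Borůvka halving argument, and its conclusion resembles the connectivity of sampled graphs with large cuts (Karger, 1999).

**Low-degree bounds.** Limited independence also sets thresholds for random constraint satisfaction (Kothari et al., 2017). Our two-parameter degree is a variant of the samplewise degree of Brennan et al. (2021). The proof borrows orthogonal expansions in latent variables from Sohn and Wein (2025) and the removal of rare dense subgraphs from Ding et al. (2023). It also uses a case of the inequality of Finner (1992).

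## 8. Limitations and the open problem

The lower bounds are worst-case within each row of Table 1. Particular groups can be easier, and Theorem 4 is weak for groups with many orbits, such as $\mathrm{PGL}_2(q)$. Our learner relies on noiseless labels, since one wrong edge can merge two orbits.

Theorem 6 requires weight decay, unconstrained transition matrices, and correctness at every length. It says nothing about accuracy at a fixed length, and we prove no upper bound for gradient descent.

Low-degree bounds do not exclude every polynomial-time algorithm, and linear algebra sometimes beats them on noiseless problems. The main open problem is whether any polynomial-time learner improves the exponent $7/4$ for $\mathrm{AGL}_n(2)$.

## 9. Conclusion

Among primitive permutation automata, only the alternating and symmetric groups force a learner to cover the table. Every other group leaves a trace on tuples of at most four states, and one polynomial-time algorithm finds it. A narrow tracker guarantees such a trace on pairs. Structure that first appears on triples or quadruples gives no narrow tracker, and a converged, weight-decayed linear recurrence cannot use it to track exactly from subquadratic data.

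## Appendix A. Robust alphabets and sequence data

An alphabet is $r$-robust exactly when every proper subgroup of its transition group omits at least $r$ symbols. Group automata are therefore robust, by Lagrange's theorem.

**Lemma 8** *If $\log_2|\Gamma|\le K/100$, then $K$ independent uniform elements of $\Gamma$ generate $\Gamma$ robustly with probability $1-\exp(-\Omega(K))$.*

Proof. Suppose a proper subgroup contains more than $3K/4$ of the elements. The subgroup that these generate is generated by at most $\log_2|\Gamma|\le K/100$ of them. There are at most $\exp(0.06K)$ index sets of that size. Fix one, and condition on its elements generating a proper subgroup. Each other element falls in that subgroup independently with probability at most $1/2$. By Hoeffding's inequality, at least $0.74K$ do so with probability at most $\exp(-0.1K)$. A union bound finishes the proof. ■

**Sequence data.** Suppose the data are independent uniform words of a fixed length $T\ge3$, read from $s_0$ with all states labeled. For a group automaton, the second transition of each word is uniform.

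For a random $\Gamma$-automaton, with probability $1-o(1)$ the first half of the alphabet sends $s_0$ to at least $K/4$ distinct states. Each remaining symbol sends one of these to a given state with probability at least $1/4$, independently. By Chernoff and union bounds, every state is then reached by at least $K/16$ words of length two. The third transition thus hits every cell with probability at least $1/(16K^2)$.

In both cases, $O(m)$ words contain a sample from our model with probability $1-o(1)$, by thinning. The events used in Appendix B persist when more cells are revealed. For these families the upper bounds therefore carry over with a factor $O(T)$.

## Appendix B. Proofs of Theorems 1 and 2 (upper bounds)

A *$k$-witness* for distinct states $s,s'$ is a tuple $u\in Q^{k-1}$ such that $(u,s)$ and $(u,s')$ lie in different $\Gamma$-orbits. Let $\nu_k$ be the largest number such that every pair of distinct states has $\nu_k$ witnesses with pairwise disjoint sets of entries.

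**Proposition 9** *Let $k\in\{2,3,4\}$, $r\ge1$ and $\nu_k\ge1$. Suppose*
$$m\ge CK^2\log K\,\big(r^{-1/k}+\nu_k^{-1/(k-1)}\big).$$
*With probability at least $1-2/K$, the learner outputs $\delta(\cdot,g)$ exactly for all but at most $r\log_2|\Gamma|$ symbols, and for all symbols if the alphabet is $r$-robust.*

Proof. *A robust subalphabet.* As long as deleting fewer than $r$ symbols shrinks the generated group, delete them. Each step at least halves the group. We end with an $r$-robust set $\Sigma'$, generating a group $\Delta\le\Gamma$, after deleting at most $r\log_2|\Gamma|$ symbols. If $\Sigma$ is $r$-robust, then $\Sigma'=\Sigma$. This set is used only in the analysis.

*Rounds.* Put $c=1-\exp(-1/16)$ and choose $R=O(\log K)$ with $K^4(1-c/2)^R\le1/K$. Split the sample into $R$ independent Poisson samples of equal mean. Since $1-\exp(-x)\ge x/2$ on $[0,1]$, each round reveals each cell with probability
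$$p'\ge\tfrac12\max\big(r^{-1/k},\,\nu_k^{-1/(k-1)}\big).$$

*Merging.* Consider only the edges from $\Sigma'$, and call a component *incomplete* if it is not a whole $\Delta$-orbit. The setwise stabilizer of an incomplete component $X$ is a proper subgroup of $\Delta$. So at least $r$ symbols of $\Sigma'$ each send some tuple of $X$ outside $X$. Choose one such edge for each symbol. These edges appear in the next round independently, each with probability at least $(p')^k\ge1/(16r)$.

Hence $X$ merges with another component with probability at least $c$. The number of incomplete components falls by at least half the number that merge, so its expectation shrinks by a factor $1-c/2$ per round. It starts at no more than $K^4$. With probability at least $1-1/K$, every $\Delta$-orbit on $Q^k$ therefore lies in one component of the learner's graph. Dropping coordinates gives the same conclusion at lower levels.

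*Witnesses.* Fix $g$ and $s\ne s'$. One round reveals, for the symbol $g$, all entries of some witness with probability at least $1-\exp(-\nu_k(p')^{k-1})\ge c$. By a union bound, with probability at least $1-K^3(1-c)^R\ge1-1/K$, every $S_g^{k-1}$ contains a witness for every pair.

*Decoding.* Assume both events and let $g\in\Sigma'$. The true label $sg$ is a candidate at every level up to $k$, because $(u,s)$ and $(ug,sg)$ share a $\Delta$-orbit. Any other state has the form $s'g$ with $s'\ne s$. Take a witness $u\in S_g^{k-1}$ for $s,s'$. Then $(u,s)$ and $(ug,s'g)$ lie in different $\Gamma$-orbits, and hence in different components. So $sg$ is the only candidate at level $k$, and the learner outputs it. ■

**Lemma 10**

*(a) If $\Gamma$ is primitive and not 2-transitive, then $\nu_2\ge(\sqrt K-1)/2$.*

*(b) If $\Gamma$ has degree of transitivity $t$ with $2\le t<K$, then $\nu_{t+1}\ge(K-1)/(2t^2)$.*

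*(c) If $\Gamma$ has width at most $H$, then $\nu_2\ge K/H$ and $|\Gamma|\le K^H$.*

Proof. Part (a) is the theorem of Babai (1981) on primitive coherent configurations of rank at least three, applied to the orbits of $\Gamma$ on pairs.

(b) Let $O$ be a smallest orbit on $(t+1)$-tuples of distinct states. By $t$-transitivity, every $t$-tuple of distinct states extends to a member of $O$ in the same number $\mu$ of ways. There are at least two orbits, so $\mu\le(K-t)/2$.

Put $O_s=\{u:(u,s)\in O\}$. The stabilizer of $s$ preserves $O_s$ and is transitive on the other states. Double counting gives, for $s'\neq s$,
$$|O_s\cap O_{s'}|=|O_s|\,\frac{\mu-1}{K-1}\le\frac{|O_s|}2 .$$
It also shows that each state other than $s$ occurs in exactly $t|O_s|/(K-1)$ tuples of $O_s$. Every tuple in $O_s\setminus O_{s'}$ is a witness, and it shares an entry with at most $t^2|O_s|/(K-1)$ tuples of $O_s$. Greedy selection gives the bound.

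(c) The group acts linearly on the span of the $h(s)$, and we give this span an invariant inner product. Any $u$ with $\langle h(u),h(s)-h(s')\rangle\ne0$ is a witness. Choose at most $H$ states whose vectors form a basis. Every translate of this set is again a basis, so it contains a witness. Averaging over translates and using transitivity shows that at least a fraction $1/H$ of all states are witnesses. An element of $\Gamma$ is determined by the images of the basis states, so $|\Gamma|\le K^H$. ■

We use three published facts about a primitive group that is not a giant.

- For $K\ge25$ it is not 4-transitive. This follows from the classification of finite simple groups (Cameron, 1981).
- Its order is less than $50K^{\sqrt K}$ (Maróti, 2002).
- If it is 2-transitive, then $\log|\Gamma|=O(\log^3K)$ (Pyber, 1993).

Part (a) of both theorems follows from Proposition 9 with $r=K/4$ and Lemma 10. Take $k=t+1$ for Theorem 1 and $k=2$ for Theorem 2.

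For part (b), put $\ell=\log_2|\Gamma|$ and $r=\max(1,\varepsilon K/\ell)$. Every alphabet is 1-robust, so at most $\varepsilon K$ symbols are lost. Also $r^{-1/k}\le(\ell/\varepsilon K)^{1/k}$. Substitute $\ell=O(\sqrt K\log K)$ when $t=1$, $\ell=O(\log^3K)$ when $t\in\{2,3\}$, and $\ell\le H\log_2K$ for Theorem 2. The witness terms are within the stated bounds in every case. ■

## Appendix C. Proof of Proposition 3 (lower bounds for all learners)

Both parts adapt the coverage argument of Anonymous (2026, Theorem 2).

(a) A symbol applies independent uniform permutations to the rows and the columns, and then possibly transposes the grid. Tell the learner everything except the row permutation of the first symbol. Each row has no revealed cell for that symbol with probability $\exp(-mn/K^2)\ge K^{-1/4}$, independently. The number $N$ of such rows tends to infinity in probability. The $N!$ completions are equally likely, so the success probability is at most $\mathbb E[1/N!]=o(1)$.

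(b) A symbol rotates the blocks and applies an independent uniform shift within each. Each of the $K\kappa$ pairs of a symbol and a block has no revealed cell with probability $\exp(-m/(K\kappa))\ge K^{-1/2}$, independently. The number $N$ of such pairs tends to infinity in probability, and the success probability is at most $\mathbb E[n^{-N}]=o(1)$. For the width, send state $a$ of block $j$ to $\exp(2\pi\mathrm ia/n)\,e_j\in\mathbb C^\kappa$. ■

## Appendix D. Proofs of Theorem 4 and Corollary 5 (low-degree bounds)

**Diagrams.** A *diagram* is a set of triples $(s,g,s')$ in which the triples of each symbol have distinct sources $s$ and distinct targets $s'$. We view it as a multigraph on the states it uses, with $e$ edges and $v$ vertices. A loop adds two to the degree, and a *leaf* is a state of degree one. Throughout, diagrams have at most $D$ triples and at most $j$ per symbol, so $v\le K/2$.

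Every polynomial of degree $(j,D)$ agrees, under both laws, with a linear combination of the monomials $Y^\beta=\prod_{f\in\beta}Y_f$ indexed by diagrams. Let $q(\beta)$ and $q_0(\beta)$ be the probabilities under the two laws that all triples of $\beta$ are true transitions, and put $L(\beta)=q(\beta)/q_0(\beta)$. If symbol $g$ occurs $j_g$ times, then $q_0(\beta)=\prod_g1/(K)_{j_g}$, where $(K)_i$ is the falling factorial. Hence $K^{-e}\le q_0(\beta)\le(2/K)^e$.

A diagram is *heavy* if every symbol in it occurs more than $t$ times. It is *closed* if it is heavy and has no leaf. A union of closed subdiagrams is closed, so each diagram has a largest closed subdiagram, its *core*. Let $a(\beta)=1$ if the core of $\beta$ is empty, and $a(\beta)=0$ otherwise.

**Lemma 11**

*(a) Deleting all triples of a symbol that occurs at most $t$ times does not change $L$.*

*(b) If $s$ is not a source of $g$ in $\beta$, the average of $L(\beta\cup\{(s,g,z)\})$ over all $z$ that are not targets of $g$ in $\beta$ equals $L(\beta)$. The same holds with sources and targets exchanged.*

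*(c) If $f\in\beta$ contains a leaf, then $L(\beta)\le2L(\beta\setminus\{f\})$.*

*(d) If $\beta$ has no leaf, then $q(\beta)\le(2B)^eK^{-v}$, and so $L(\beta)\le(2B)^eK^{e-v}$.*

Proof. (a) Given the renaming, the symbols are independent. By $t$-transitivity, each has the same law on $t$ states as a uniform permutation.

(b) Over the permitted $z$, the values of $q$ sum to $q(\beta)$. The values of $q_0$ are equal and sum to $q_0(\beta)$.

(c) Both laws are invariant under renaming states. Replacing the leaf by an unused state therefore preserves $L$. At least $K/2$ of the at most $K$ nonnegative terms in (b) thus equal $L(\beta)$.

(d) For an orbit $O$ on tuples of distinct states, let $\phi_O=\mathbf 1_O/\sqrt{|O|}$, a unit vector in $\ell_2$. Let $\sigma_g$ and $\tau_g$ be the matched tuples of sources and targets of $g$ in $\beta$. Averaging over the renaming gives
$$q(\beta)=\frac1{(K)_v}\sum_x\prod_g\sum_O\phi_O(x(\sigma_g))\,\phi_O(x(\tau_g)),$$
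where $x$ ranges over injections from the states of $\beta$ into $Q$.

There are at most $B^e$ ways to choose one orbit for each symbol. Fix a choice and extend the sum to all maps $x$. Every variable occurs in at least two factors. By Cauchy–Schwarz and $\|\cdot\|_\infty\le\|\cdot\|_2$, the sum over one variable is at most the product with those factors replaced by their $\ell_2$ norms in that variable. Doing this for each variable bounds the sum by $1$. Finally, $v\le e$ and $(K)_v\ge(K/2)^v$. ■

For a function $\varphi$ on diagrams, let $\widehat\varphi(\alpha)=\sum_{\beta\subseteq\alpha}(-1)^{|\alpha\setminus\beta|}\varphi(\beta)$. Then $\varphi(\beta)=\sum_{\alpha\subseteq\beta}\widehat\varphi(\alpha)$.

**Lemma 12** *Let $\alpha$ be nonempty, with $e$ triples and $v$ states. Then $\widehat{aL}(\alpha)=0$ unless $\alpha$ is heavy, and*
$$|\widehat{aL}(\alpha)|\le\min\big(3^e,\;(64Be^2)^eK^{e-v}\big).$$

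Proof. If a symbol occurs between $1$ and $t$ times in $\alpha$, neither $a$ nor $L$ depends on its triples among subsets of $\alpha$. The alternating sum then vanishes.

If $a(\beta)=1$, we can reduce $\beta$ to the empty diagram by the deletions in Lemma 11(a) and (c). Hence $a(\beta)L(\beta)\le2^{|\beta|}$, and summing over $\beta\subseteq\alpha$ gives $3^e$.

For the second bound, let $\alpha_0$ be the core of $\alpha$, with $e_0$ triples and $v_0$ states. Call a state *free* if $\alpha_0$ does not use it. Consider any diagram $\alpha'$ with at most $e$ triples, split into disjoint parts $\alpha_0'\subseteq\alpha_0$ and $\alpha_1'$. Let $u$ be its number of free states. Let $c$ map the subsets of $\alpha'$ to $[-1,1]$ and change sign whenever a triple of $\alpha_1'$ is added. We claim that
$$\Big|\sum_{\beta\subseteq\alpha'}c(\beta)L(\beta)\Big|\le(4B)^e(4e)^u\,K^{\,e_0-v_0+|\alpha_1'|-u}.\tag{1}$$
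The second bound is the case $\alpha_0'=\alpha_0$, $\alpha_1'=\alpha\setminus\alpha_0$ and $c(\beta)=(-1)^{|\alpha\setminus\beta|}a(\beta)$. This $c$ qualifies because $a(\beta)$ depends only on $\beta\cap\alpha_0$. In that case $u\le2e$ and the exponent of $K$ is $e-v$. We prove (1) by induction on $u$.

*Case 1: no free state is a leaf of $\alpha'$.* This includes $u=0$. Form the multigraph with the edges of $\alpha_0$ and of $\alpha_1'$, counting any shared triple twice. It has minimum degree at least two. Its number of edges minus its number of vertices is the exponent of $K$ in (1). No subgraph has a larger difference, because deleting any set of vertices deletes at least as many edges.

Given $\beta\subseteq\alpha'$, strip its leaves by Lemma 11(c) and apply Lemma 11(d) to what remains. This bounds $L(\beta)$ by $(2B)^e$ times the power of $K$ in (1). There are at most $2^e$ terms.

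*Case 2: a free state $z$ is a leaf of $\alpha'$.* Its triple $f$ lies in $\alpha_1'$. By symmetry, suppose $f=(s,g,z)$, and write $f_y=(s,g,y)$. Let $v'$ be the number of states of $\alpha'$. For $\beta\subseteq\alpha'\setminus\{f\}$, Lemma 11(b) and invariance under renaming give
$$L(\beta\cup\{f\})-L(\beta)=-\frac1{K-v'+1}\sum_y\big(L(\beta\cup\{f_y\})-L(\beta)\big).$$
Here $y\ne z$ ranges over the states of $\alpha'$ that are not targets of $g$ in $\beta$.

Multiply by $c(\beta\cup\{f\})$ and sum over $\beta$. The left side becomes the sum in (1). On the right, each $y$ contributes a sum of the same form for a new diagram. In it, $f$ is replaced by $f_y$, and the triple of $\alpha'$ with symbol $g$ and target $y$ is deleted if there is one.

The new diagram has lost the free state $z$. It can lose one more free state, but only when the deleted triple lies in $\alpha_1'$. So $u$ decreases, and $|\alpha_1'|-u$ increases by at most one. There are at most $2e$ values of $y$, and the prefactor has absolute value at most $2/K$. The induction hypothesis gives (1). ■

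**Proof of Theorem 4.** The hypothesis implies $p\le m/K^2\le1/2$. Let $\xi_{s,g}$ indicate that $(s,g)$ is revealed, and define
$$Z_\alpha=\mathbf 1[\text{all triples of }\alpha\text{ are true}]\prod_{(s,g,s')\in\alpha}\frac{\xi_{s,g}-p}{1-p}.$$
Given the automaton, distinct true triples occupy distinct cells, and the $\xi_{s,g}$ are independent. So the $Z_\alpha$ are orthogonal under either law, and
$$\mathbb E_\Gamma Z_\alpha^2=q(\alpha)\Big(\frac p{1-p}\Big)^{|\alpha|},\qquad\mathbb E_\Gamma[Z_\alpha Y^\beta]=\mathbf 1[\alpha\subseteq\beta]\,\mathbb E_\Gamma Y^\beta .$$
The same identities hold for $\mathbb E_0$ with $q_0$.

Put $\varphi_1=1-a$, $\varphi_0=aL-1$, and $\psi_i=\sum_\alpha\widehat{\varphi_i}(\alpha)Z_\alpha$. Since $\mathbb E_\Gamma Y^\beta=L(\beta)\,\mathbb E_0Y^\beta$,
$$\mathbb E_\Gamma Y^\beta-\mathbb E_0Y^\beta=\varphi_1(\beta)\,\mathbb E_\Gamma Y^\beta+\varphi_0(\beta)\,\mathbb E_0Y^\beta=\mathbb E_\Gamma[\psi_1Y^\beta]+\mathbb E_0[\psi_0Y^\beta].$$
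By linearity, the outer equality holds with $F$ in place of $Y^\beta$. Both $\varphi_i$ vanish on the empty diagram, so $\mathbb E_\Gamma\psi_1=\mathbb E_0\psi_0=0$. By Cauchy–Schwarz, it suffices to bound $\mathbb E_\Gamma\psi_1^2$ and $\mathbb E_0\psi_0^2$ by $2\theta$.

On subsets of $\alpha$, the function $a$ does not depend on triples outside the core of $\alpha$. So $\widehat{\varphi_1}(\alpha)=0$ unless $\alpha$ is closed and nonempty, and always $|\widehat{\varphi_1}(\alpha)|\le2^e$. By Lemma 11(d), such an $\alpha$ contributes at most $(16Bp)^eK^{-v}$ to $\mathbb E_\Gamma\psi_1^2$.

For nonempty $\alpha$ we have $\widehat{\varphi_0}(\alpha)=\widehat{aL}(\alpha)$. Multiplying the two bounds of Lemma 12 shows that a heavy $\alpha$ contributes to $\mathbb E_0\psi_0^2$ at most
$$3^e(64Be^2)^eK^{e-v}\,(2/K)^e(2p)^e=(768Be^2p)^eK^{-v}.$$

A diagram with $e$ triples is specified by the pattern of equalities among its states and among its symbols, together with their names. There are at most $(2e)^{2e}e^e=(4e^3)^e$ patterns. A heavy pattern has at most $e/(t+1)$ symbols, so it has at most $K^{v+e/(t+1)}$ namings. Both second moments are therefore at most
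$$\sum_{e=1}^D\big(3072\,BD^5\,p\,K^{1/(t+1)}\big)^e\le2\theta .\qquad■$$

**Proof of Corollary 5.** (a) The orbit of an $i$-tuple is determined by its space of linear dependencies for $\mathrm{GL}_n(2)$, and by its space of affine dependencies for $\mathrm{AGL}_n(2)$. For $\mathrm{Sp}_n(2)$, Witt's extension theorem shows that it is determined by the linear dependencies and the Gram matrix. There are at most $2^{i^2}$ subspaces of $\mathbb F_2^i$ and at most $2^{i^2}$ Gram matrices. So we may take $B=4^j\le K^{\varepsilon/4}$, and $\theta=O(K^{-\varepsilon/4})$.

(b) The orbit of $i$ subsets is determined by the equalities among their $ki$ listed points. With $j=D$ we may take $B=(kD)^k$, and $\theta=O(K^{-\varepsilon/2})$. Indicator vectors of the subsets show that the width is at most $n$. ■

## Appendix E. Proof of Theorem 6 (gradient descent pays for width)

By the chain rule, the gradient of the loss in $M(g)$ is a sum of matrices of rank at most one, one for each occurrence of $g$. At a stationary point it equals $-2\lambda M(g)$. Some symbol occurs at most $m/K$ times, so the theorem follows from the next lemma. Corollary 7 then follows from Lemma 8, Theorem 1 and $d(\Gamma)=K-1$.

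**Lemma 13** *In an exact tracker, $\operatorname{rank}M(g)\ge d(\Gamma)-1$ for every symbol $g$.*

Proof. Append a constant coordinate to absorb the bias, which raises each rank by one. Subtract the mean of the logits, so that $W$ takes values in the sum-zero vectors. For a word $w=g_1\cdots g_n$, write $M(w)=M(g_n)\cdots M(g_1)$.

*Reduction to invertible maps.* Choose a nonempty word $z$ that minimizes the rank of $M(z)$. After replacing $z$ by a power, we may assume it acts trivially on $Q$. Let $V$ be the image of $M(z)$. It suffices to show that $\dim V\ge d(\Gamma)$.

Let $\mathcal S$ consist of the empty word and all words ending in $z$. Every element of $\Gamma$ is realized by a nonempty word of $\mathcal S$. For $w\in\mathcal S$, the matrix $M(w)$ maps $V$ into itself, and it does so bijectively by minimality of the rank. Replace $V$ by its quotient by the invariant subspace $\{h:WM(w)h=0\text{ for all }w\in\mathcal S\}$. The induced maps remain invertible.

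*Invariant cones.* For $\gamma\in\Gamma$, let $C_\gamma$ be the set of $h\in V$ such that $WM(w)h$ attains its maximum at $s_0\gamma w$ for every $w\in\mathcal S$. This is a closed convex cone, and $M(w)C_\gamma\subseteq C_{\gamma w}$. It is nonzero by exact tracking. It contains no line: if $\pm h\in C_\gamma$, then every $WM(w)h$ is constant, hence zero, and so $h=0$.

Among all families of nonzero closed convex subcones $C'_\gamma\subseteq C_\gamma$ with the same invariance, choose one of least total dimension. Let $V_\gamma$ be the span of $C'_\gamma$. Among the maps $M(w)$ with $w\in\mathcal S$ acting trivially on $Q$, choose finitely many that span all the others, and let $A$ be their sum.

For nonzero $x\in C'_\gamma$, the vectors $M(w)x$ generate another invariant family inside $(C'_\beta)_{\beta\in\Gamma}$. By minimality, the summands of $Ax$ span $V_\gamma$. So $Ax$ lies in the relative interior of $C'_\gamma$. The Perron–Frobenius theorem for a map sending a proper cone, minus the origin, into its interior now applies (Berman and Plemmons, 1994, Chapter 1). It gives $\lambda_\gamma>0$ such that $\lambda_\gamma^{-n}A^n$ converges on $V_\gamma$ to a map sending $C'_\gamma\setminus\{0\}$ onto one open ray in $C'_\gamma$.

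*Equalizing the growth rates.* For each $\beta\in\Gamma$, fix $w_\beta\in\mathcal S$ realizing it. Taking the factors in a fixed order, set
$$E_n=\Big(\prod_{\beta\in\Gamma}\lambda_\beta\Big)^{-n}\prod_{\beta\in\Gamma}M(w_{\beta^{-1}})\,A^n\,M(w_\beta).$$
On $V_\gamma$, the factor indexed by $\beta$, divided by $\lambda_{\gamma\beta}^n$, converges to a map sending $C'_\gamma\setminus\{0\}$ onto one open ray in $C'_\gamma$. The product $\prod_\beta\lambda_{\gamma\beta}$ does not depend on $\gamma$. So $E_n$ converges on $\sum_\gamma V_\gamma$ to a linear map $E$, which sends each $C'_\gamma\setminus\{0\}$ onto a ray $\mathbb R_{>0}v_\gamma$ with $0\ne v_\gamma\in C'_\gamma$. Thus $EM(w_\beta)$ sends every $v_\gamma$ to a positive multiple of $v_{\gamma\beta}$.

*A representation.* Let $U$ be the span of the $v_\gamma$. Consider the group of pairs $(T,\beta)$ with $T\in\mathrm{GL}(U)$ and $Tv_\gamma\in\mathbb R_{>0}v_{\gamma\beta}$ for all $\gamma$. It maps onto $\Gamma$. Its kernel consists of the maps for which every $v_\gamma$ is an eigenvector with positive eigenvalue, so the kernel is abelian and uniquely divisible. An extension of a finite group by such a group splits, because the second cohomology vanishes (Brown, 1982). This gives a linear right action $\rho$ of $\Gamma$ on $U$ with $\rho(\gamma)v_1\in C_\gamma$.

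*An equivariant readout.* Let $P_\gamma e_s=e_{s\gamma}$. Since $v_1\ne0$, there is $w\in\mathcal S$ such that $W'=P_w^{-1}WM(w)$ satisfies $W'v_1\ne0$. The sum-zero vector $W'\rho(\gamma)v_1$ attains its maximum at $s_0\gamma$. That entry is therefore nonnegative, and it is positive for $\gamma=1$. The map
$$J=\sum_{\gamma\in\Gamma}P_\gamma^{-1}W'\rho(\gamma)$$
is equivariant, and $(Jv_1)_{s_0}>0$. Its image is a nonzero invariant space of sum-zero vectors. Hence $d(\Gamma)\le\dim U\le\dim V$. ■
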